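\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{hyp}{A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Empirical Copula of Many Series\\ and the Tie-Break Test of Central Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests of dependence asymmetry are applied to tens of return series and a few hundred observations, but their theory keeps the number of series $N$ fixed as the sample size $T$ grows. I let $N$ grow. I assume geometric $\beta$-mixing and the usual bound on the unmixed second derivatives of the copula, with constants independent of $N$. Up to logarithms, the full $N$-dimensional empirical copula process is then uniformly within $N^{3/4}T^{-1/4}$ of its linearization, and this order cannot be improved. Again up to logarithms, the linearization holds uniformly until $N=T^{1/3}$ and pointwise until $N=T^{1/2}$, and both exponents are sharp over this class. The centered tie-break bootstrap with blocks of length $\sqrt T$ gives the Cram\'er--von Mises test of copula central symmetry its nominal asymptotic level when $N(\log T)^5=o(\sqrt T)$, provided the covariance operator of the linear term stays away from zero and has bounded effective rank. A weaker spectral condition covers independent samples from Gaussian copulas with a market factor, for $N$ up to a small power of $T$. The main tool is a Taylor inequality for multivariate distribution functions whose constant does not depend on the dimension.
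\end{abstract}

\section{Introduction}

Equity returns fall together more than they rise together \citep{LS,AC}. A multivariate form of this observation, free of marginal effects, is that their copula is not centrally symmetric. \citet{Fra} tests this symmetry with the Cram\'er--von Mises statistic of \citet{BC} and \citet{GN} and the tie-break bootstrap of \citet{Seo}, using up to 49 portfolios and one year of daily returns. \citet{BFG} study the randomization test of \citet{BS} in large dimensions by simulation. The appeal of these procedures is that they treat many series jointly. Their justification, however, holds the number of series $N$ fixed.

That justification rests on replacing the empirical copula process by a sum over the observations. For fixed $N$, the replacement is well understood \citep{Stute,Tsu,Seg,BV}. The closest high-dimensional result is due to \citet{BP}. For independent observations, they allow $N$ to be exponentially large and linearize simultaneously all margins of a \emph{fixed} size $k$. This does not cover a statistic of the joint copula. To my knowledge, the dimension at which the linearization of the joint copula breaks down has not been determined.

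The difficulty is that $N$ margins are estimated at once. Moving every face of an orthant by $\delta$ can change its probability by order $N\delta$, and for arbitrary copulas this cannot be improved \citep{CMU}. Under the smoothness condition of \citet{Seg}, a Taylor expansion still has $N^2$ second-order terms. Bounding them one at a time gives an error of $N^2/\sqrt T$ on the scale of the process.

I show that a distribution function cannot make all these terms large together. If it is smooth along each axis separately, it satisfies a Taylor inequality in the Euclidean norm, with one logarithm and a universal constant (Theorem \ref{taylor}). Mixed derivatives need not even exist. Under the diagonal part of Segers' condition and geometric mixing, this has three consequences, stated here without logarithms.
\begin{enumerate}
\item The empirical copula converges uniformly at rate $\sqrt{N/T}$, the worst-case rate of an empirical distribution function with known margins.
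\item The error of linearization is at most $N^{3/4}T^{-1/4}$ uniformly and $(N/T)^{1/4}+N/\sqrt T$ pointwise (Theorem \ref{stute}). The resulting thresholds $T^{1/3}$ and $T^{1/2}$ are sharp (Proposition \ref{sharp}). For independent observations and margins of fixed size, the theorem recovers the rate of \citet{BP}, logarithm included, under a weaker condition.
\item The tie-break test of central symmetry is valid up to $N=\sqrt T$, under a spectral condition that keeps its statistic from degenerating (Theorem \ref{boot}).
\end{enumerate}
The lower bounds concern the linearization. I do not prove that the bootstrap itself fails beyond $\sqrt T$.

Section \ref{sec:reg} presents the Taylor inequality. Section \ref{sec:test} treats the empirical copula process, the bootstrap and the power of the test. Section \ref{sec:models} checks the assumptions in models for equity returns, and Section \ref{sec:end} concludes. Proofs are in the Appendix.

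\section{Regularity of High-Dimensional Copulas}\label{sec:reg}

Inequalities between vectors are componentwise, $\one$ is the vector of ones, and $e_j$ is the $j$-th unit vector. The first result concerns any distribution function.

\begin{theorem}\label{taylor}
Let $F$ be the distribution function of a measure on $\mathbb R^N$ of mass at most one. Let $x\in\mathbb R^N$ and $\kappa_1,\dots,\kappa_N>0$. Suppose that, for every $j$ and every $y$ with $y_j=x_j$, the derivative $\partial_jF(y)$ exists and
\begin{equation}\label{axis}
|F(y+te_j)-F(y)-t\,\partial_jF(y)|\le\kappa_jt^2,\qquad t\in\mathbb R .
\end{equation}
For $h\ne0$, put $\mathcal E=\sum_j\kappa_jh_j^2$. Then, with a universal constant $K$,
\[
\sum_j\partial_jF(x)|h_j|\le K\sqrt{\mathcal E},\qquad
\Big|F(x+h)-F(x)-\sum_j\partial_jF(x)h_j\Big|\le K\mathcal E\log(e+1/\mathcal E).
\]
\end{theorem}

In fixed dimension, the passage from separate to joint regularity is classical; see \citet{Jou}. The new point is that the constant is free of $N$. This fails for general bounded functions, as $\sin(x_1+\dots+x_N)$ shows. The logarithm is needed already for $N=2$. To see this, subtract from the independence copula a small multiple of $xy\log(x^2+y^2)$, smoothly cut off near the origin, where $(x,y)=(u_1-\frac12,u_2-\frac12)$.

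The proof uses the multilinear extension of \citet{Owen}. For a distribution function, it gives at every scale an approximating polynomial with nonnegative coefficients. Such polynomials obey interior estimates independent of their degree, as in the theory of absolutely monotone functions \citep{Ber}. They can therefore replace harmonic functions in the iteration of \citet{Cam} and \citet{Caf}.

Now let $C$ be a copula of dimension $N\ge2$, extended to $\mathbb R^N$ as a distribution function. Write $v_j=u_j(1-u_j)$ and $\dot C_j=\partial_jC$, with $\dot C_j(u)=0$ if $u_j\in\{0,1\}$. Recall that $0\le\dot C_j\le1$.

\begin{hyp}\label{A1}
For every $j$, and all values of the other coordinates, $C$ is twice differentiable in $u_j\in(0,1)$, and $|\partial_j^2C(u)|\le\kappa/v_j$.
\end{hyp}

This is the diagonal part of Condition 4.1 of \citet{Seg}, which also bounds the mixed derivatives. From now on, $K$ denotes a constant that may change from line to line. It depends on the constants in the assumptions, but not on $N$ or $T$. I write $a\lesssim b$ for $a\le Kb$.

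\begin{coro}\label{cop}
Assume \textbf{A\ref{A1}}. Let $u\in[0,1]^N$, $\lambda>0$, and let $J$ be a set of $k\ge1$ coordinates. Put $d_j=\sqrt{\lambda v_j}+\lambda$ for $j\in J$ and $d_j=0$ otherwise. Then, for $-d\le h\le d$,
\begin{gather}
\sum_jv_j\dot C_j(u)^2\lesssim1,\label{grad}\\
\Big|C(u+h)-C(u)-\sum_j\dot C_j(u)h_j\Big|\lesssim k\lambda\log\Big(e+\frac1{k\lambda}\Big),\label{second}\\
C(u+d)-C(u-d)\lesssim\sqrt{k\lambda}.\label{band}
\end{gather}
\end{coro}

\section{Testing Many Time Series for Copula Central Symmetry}\label{sec:test}

Let $X_1,\dots,X_T$, $T\ge3$, be observations of an $N$-dimensional process whose dimension and law may change with $T$. Let $\beta_n$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge n}$ and the product of their laws.

\begin{hyp}\label{A2}
The process is strictly stationary, has continuous margins and almost surely no ties within a series, and $\beta_n\le b^{-1}e^{-bn}$ for a fixed $b>0$.
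\end{hyp}

Let $U_t$ be the componentwise probability integral transform of $X_t$. Its distribution function is the copula $C$, and that of $\one-U_t$ is the survival copula $\bar C$. Let $\hat U_t$ be the vector of ranks divided by $T+1$. Denote by $C_T$, $\bar C_T$ and $H$ the empirical distribution functions of the $\hat U_t$, the $\one-\hat U_t$ and the $U_t$, and by $H_j$ the margins of $H$. The linear term and the error of linearization are
\begin{equation}\label{lin}
\Lambda(u)=H(u)-C(u)-\sum_j\dot C_j(u)\{H_j(u_j)-u_j\},\qquad R_T=\sqrt T\,(C_T-C-\Lambda).
\end{equation}
Let $W_k$ be the set of $u\in[0,1]^N$ with at most $k$ coordinates below one, so that $W_N$ is the whole cube. Put $L=\log(NT)$ and $\lambda=L^3/T$.

\begin{theorem}\label{stute}
Assume \textbf{A\ref{A1}} and \textbf{A\ref{A2}}.
\begin{enumerate}
\item[i)] If $1\le k\le N$ and $k\lambda\le1$, then with probability at least $1-KT^{-10}$,
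\[
\sup_{W_k}|C_T-C|\le K(k\lambda)^{1/2},\qquad \sup_{W_k}|R_T|\le K\sqrt T\,(k\lambda)^{3/4}.
\]
Here \textbf{A\ref{A1}} is needed only for the $k$-variate margins. For independent observations, the statement holds with $\lambda=L/T$.
\item[ii)] If $N\lambda\le1$, then
\[
\sup_{u\in[0,1]^N}\{\E R_T(u)^2\}^{1/2}\le KL^4\big\{(N/T)^{1/4}+N/\sqrt T\big\}.
\]
\end{enumerate}
\end{theorem}

For independent observations, the bound on $R_T$ in i) is $Kk^{3/4}T^{-1/4}L^{3/4}$. With $k$ fixed, this is the rate in Theorem 2.5 of \citet{BP}. The next result shows that bounds on the mixed derivatives would not move either threshold.

\begin{prop}\label{sharp}
There are copulas of every dimension $N\ge3$ that satisfy \textbf{A\ref{A1}} and have bounded mixed second derivatives, with constants independent of $N$, and that have the following properties. For independent observations, if $N\to\infty$ and $N\log N=o(T)$, then
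\begin{enumerate}
\item[i)] $\liminf\PP(\sup_u|R_T(u)|\ge cN^{3/4}T^{-1/4})\ge1/2$ for a universal $c>0$;
\item[ii)] $\PP\{|R_T(u_T)|\ge(N-1)/(2\sqrt T)\}\to1$ for some deterministic points $u_T$.
\end{enumerate}
\end{prop}

The first bound comes from the random oscillations of the $N$ margins, and the second from the accumulated rounding of ranks.

\subsection{Tie-Break Bootstrap in Growing Dimension}

The null hypothesis is $\mathcal H_0:C=\bar C$, and the statistic is
\[
S_T=\frac1T\sum_{t=1}^T(C_T-\bar C_T)(\hat U_t)^2 .
\]
Given a block length $l$, the bootstrap has three steps.
\begin{enumerate}
\item Draw $M=\lceil T/l\rceil$ blocks independently and uniformly among the $T-l+1$ blocks of $l$ consecutive observations \citep{Kun}. Join them and keep the first $T$ observations.
\item Rank each series, breaking ties at random as in \citet{Seo}. Let $C_T^*$ and $\bar C_T^*$ be the resulting empirical copula and survival copula.
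\item With $\PP^*$ denoting probability given the data, compute
\[
S_T^*=\frac1T\sum_{t=1}^T(C_T^*-\bar C_T^*-C_T+\bar C_T)(\hat U_t)^2,\qquad \hat P=\PP^*(S_T^*>S_T).
\]
\end{enumerate}
The algorithm printed in \citet{Fra} omits the centering by $C_T-\bar C_T$ and averages over the resampled ranks. I use the form above because it is the centered process that imitates the null distribution. The proof allows any rule for breaking ties.

Under $\mathcal H_0$, the influence function of $C_T-\bar C_T$ is
\[
\psi(z,u)=\I(z\le u)-\I(\one-z\le u)-\sum_j\dot C_j(u)\{\I(z_j\le u_j)-\I(1-z_j\le u_j)\}.
\]
Let $\Gamma_T$ be the covariance operator of $T^{-1/2}\sum_t\psi(U_t,\cdot)$ in $L^2(dC)$. Let $\tau_T^2$ be its trace and $\sigma_T^2$ its largest eigenvalue.

\begin{theorem}\label{boot}
Assume $\mathcal H_0$, \textbf{A\ref{A1}}, \textbf{A\ref{A2}}, and
\[
\eps_T^2:=N(\log T)^5\Big(\frac1l+\frac lT\Big)\longrightarrow0 .
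\]
\begin{enumerate}
\item[i)] The L\'evy distance between the law of $\sqrt{TS_T}/(1+\tau_T)$ and the conditional law of $\sqrt{TS_T^*}/(1+\tau_T)$ tends to zero in probability.
\item[ii)] If also $\sigma_T>0$ and $\eps_T\tau_T^5/\sigma_T^6\to0$, then
\[
\sup_x|\PP^*(S_T^*\le x)-\PP(S_T\le x)|\to0\quad\text{in probability},
\]
and $\PP(\hat P\le\alpha)\to\alpha$ for every $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

With $l=\lceil\sqrt T\rceil$, the first condition is $N(\log T)^5=o(\sqrt T)$. The condition in ii) then holds whenever $\sigma_T$ is bounded away from zero and the effective rank $\tau_T^2/\sigma_T^2$ is bounded. It also lets $\sigma_T$ vanish, at the cost of a smaller $N$.

The statistic can indeed degenerate. Take independent observations from the independence copula, with $N\ge3\log_2T$. Each event $\hat U_s\le\hat U_t$ with $s\ne t$, and each event $\one-\hat U_s\le\hat U_t$, has probability at most $(1/2+1/T)^N$. Hence $S_T=T^{-2}$ with probability tending to one.

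\subsection{Statistical Power}

Consistency needs no spectral condition and holds in a larger range of dimensions.

\begin{prop}\label{power}
Assume \textbf{A\ref{A2}}, $l\le T/2$, and \textbf{A\ref{A1}} for both $C$ and $\bar C$. There is a constant $K$ such that $\hat P\to0$ in probability whenever
\[
\int(C-\bar C)^2\,dC\ge KNL^3/T .
\]
\end{prop}

\section{Factor Models for Equity Returns}\label{sec:models}

Assumption \textbf{A\ref{A1}} allows strong common factors, as long as each series keeps some variation of its own. Besides the Gaussian and Student models, I consider the \emph{bounded-noise market model} $X_j=Z+\xi_j$. Here $Z$ is standard logistic, and the $\xi_j$ are independent of $Z$ and of each other. They have a common symmetric $C^1$ density that is positive exactly on $(-1,1)$. All these models satisfy $\mathcal H_0$.

\begin{prop}\label{examples}
Assumption \textbf{A\ref{A1}} holds with $\kappa$ independent of $N$ in the bounded-noise market model. It also does so for Gaussian copulas, and for Student copulas with fixed degrees of freedom, whenever the correlation matrices $\Sigma$ have $\max_j(\Sigma^{-1})_{jj}$ bounded.
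\end{prop}

\begin{prop}\label{level}
For independent observations and $l=\lceil\sqrt T\rceil$, the conclusion of Theorem \ref{boot} ii) holds in the following cases:
\begin{enumerate}
\item[i)] the bounded-noise market model, if $N\to\infty$ and $N(\log T)^5=o(\sqrt T)$;
\item[ii)] Gaussian copulas with $\Sigma-c(I+\one\one')$ positive semidefinite for a fixed $c>0$, if $3\le N\le T^\gamma$, where $\gamma>0$ depends only on $c$.
\end{enumerate}
\end{prop}

\section{Conclusion}\label{sec:end}

Smoothness of a copula in each argument separately controls its joint behavior in any dimension. Under geometric mixing, this determines up to logarithms the dimensions at which the empirical copula process can be linearized: $T^{1/3}$ uniformly and $T^{1/2}$ pointwise. It also justifies the centered tie-break test of central symmetry for nearly $\sqrt T$ series, when the statistic does not degenerate. The constants are not explicit, so the results do not certify a particular choice such as $N=25$ and $T=250$. It remains open whether the bootstrap can fail just beyond $\sqrt T$ under \textbf{A\ref{A1}}, and whether the same thresholds govern the sequential process used to detect changes in asymmetry.

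\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{taylor}}

Fix nonnegative vectors $h^1,\dots,h^m$ with disjoint supports and sum $a\ne0$. Put
\[
\mathcal E=\sum_j\kappa_ja_j^2,\qquad g(p)=F\Big(x+\sum_ip_ih^i\Big),\quad p\in\mathbb R^m .
\]
Constants in this proof depend only on $m$, and a quadratic is a polynomial of degree at most two.

\emph{Step 1: positive approximation.} For $r>0$ and $p\in[-r,r]^m$, put $s_i=(p_i+r)/(2r)$. For $j$ in the support of $h^i$, let $Y_j$ equal $r$ with probability $s_i$ and $-r$ otherwise, independently over $j$. Then $\E Y_j=p_i$. Define $P_r(p)=\E F(x+\sum_jY_ja_je_j)$, the sum being over the support of $a$.

Replace the $Y_j$ by their means one at a time. The linear terms in \eqref{axis} cancel, so the $j$-th replacement costs at most $2\kappa_ja_j^2r^2$. Therefore
\begin{equation}\label{approx}
|P_r-g|\le2\mathcal Er^2\quad\text{on }[-r,r]^m .
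\end{equation}
By independence, $P_r(p)=\int\prod_j\PP(z_j\le x_j+Y_ja_j)\,dF(z)$. Every factor is $0$, $1$ or one of the $s_i$. Thus $P_r$ is a polynomial in $s\in[0,1]^m$ with nonnegative coefficients.

\emph{Step 2: an interior estimate.} Let $P$ have nonnegative coefficients and be within $\delta$ of a quadratic on $[0,1]^m$. Put $\phi(t)=P(t,\dots,t)$. The third difference $\phi(1)-3\phi(2/3)+3\phi(1/3)-\phi(0)$ is at most $8\delta$. This difference vanishes on $1,t,t^2$ and is at least $2/9$ on $t^n$ for $n\ge3$. Hence the coefficients of $P$ of degree at least three sum to at most $36\delta$.

On $[0,3/4]^m$, a third partial derivative of a monomial of degree $n$ is at most $n^3(3/4)^{n-3}$, which is bounded in $n$. So all third partial derivatives of $P$ are at most $K\delta$ there.

\emph{Step 3: iteration.} Let $r^2D(r)$ be the uniform distance from $g$ to the quadratics on $[-r,r]^m$. Apply Step 2 to $P_r$ with $\delta=\{D(r)+2\mathcal E\}r^2$, expand $P_r$ to second order at $p=0$, and use \eqref{approx}. For $\theta\le1/2$, this gives
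\[
D(\theta r)\le K\theta\{D(r)+2\mathcal E\}+2\mathcal E/\theta^2 .
\]
Fix $\theta$ with $K\theta\le1/2$ and put $r_n=\theta^n\mathcal E^{-1/2}$. Since $|g|\le1$, we have $D(r_0)\le\mathcal E$. By induction, $D(r_n)\lesssim\mathcal E$ for all $n$.

Choose quadratics $Q_n$, with $Q_0=0$, such that $|g-Q_n|\lesssim\mathcal Er_n^2$ on $[-r_n,r_n]^m$. The coefficients of degree $i$ of $Q_{n+1}-Q_n$ are $O(\mathcal Er_n^{2-i})$. The affine parts of $Q_n$ therefore converge to an affine function $A$ with slopes $O(\sqrt{\mathcal E})$, while the quadratic coefficients of $Q_n$ are $O(n\mathcal E)$. Summing the geometric tails,
\begin{equation}\label{camp}
|g-A|\lesssim(n+1)\mathcal Er_n^2\quad\text{on }[-r_n,r_n]^m .
\end{equation}
In particular, $g$ is differentiable at zero with tangent $A$.

\emph{Step 4: conclusion.} Taking $m=N$ and $h^i=e_i$ shows that $F$ is differentiable at $x$. For any choice of the $h^i$, the slopes of $A$ are then $\sum_j\partial_jF(x)h_j^i$. Taking $m=1$ and $h^1=(|h_j|)_j$ proves the first inequality.

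For the second, take $m=2$, let $h^1,h^2$ be the positive and negative parts of $h$, and put $p=(1,-1)$. If $\mathcal E\le1$, use \eqref{camp} with $r_{n+1}<1\le r_n$. If $\mathcal E>1$, the remainder is at most $1+K\sqrt{\mathcal E}\lesssim\mathcal E$. Only the constants for $m\le2$ enter these bounds.\qed

\subsection{Proof of Corollary \ref{cop}}

Let $v_j>0$. If $|t|\le v_j/2$, the remainder in \eqref{axis} is at most $\kappa t^2/v_j$ by \textbf{A\ref{A1}}. Otherwise it is at most $|t|\le2t^2/v_j$, because $C$ is nondecreasing and 1-Lipschitz in each argument. So \eqref{axis} holds at $u$ with $\kappa_j=\max(\kappa,2)/v_j$. Freezing coordinates of $C$ leaves a distribution function of mass at most one, to which Theorem \ref{taylor} applies.

Its first inequality, with $h_j=v_j\dot C_j(u)$, gives \eqref{grad}. For \eqref{second}, the coordinates with $v_j<\lambda$ have $d_j\le2\lambda$, so setting their $h_j$ to zero costs $O(k\lambda)$. The other coordinates give $\mathcal E\lesssim k\lambda$, and the second inequality applies. Finally, \eqref{grad} gives $\sum_j\dot C_j(u)d_j\lesssim\sqrt{k\lambda}+k\lambda$. With \eqref{second}, this proves \eqref{band} when $k\lambda\le1$. Otherwise \eqref{band} is trivial.\qed

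\subsection{Proof of Theorem \ref{stute}}

I prove a version that also covers the bootstrap. A \emph{weighted sample} repeats $U_t$ exactly $w_t$ times, where the $w_t$ are deterministic integers in $[0,L]$ with sum $T$. In this subsection, $H$ is its empirical distribution function, and $\Lambda^w$ is defined by \eqref{lin}. However ties are broken, the $j$-th normalized rank of any copy of $U_t$ is within $L/T$ of $H_j(U_{tj})$. Let $C^w$ be the empirical distribution function of these ranks. The symbol $\hat U_t$ still refers to the original sample.

\begin{lemma}\label{weighted}
Assume \textbf{A\ref{A1}} and \textbf{A\ref{A2}}.
\begin{enumerate}
\item[a)] With $\lambda=L^3/T$, Theorem \ref{stute} i) holds for every weighted sample. On the same event, $\sup_{W_k}|\Lambda^w|\lesssim\sqrt{k\lambda}$.
\item[b)] Let $N\lambda\le1$. Let $\hat u=u$ be deterministic, or let $(u,\hat u)=(U_{t_0},\hat U_{t_0})$ for a fixed $t_0$. Then
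\[
\E\Big\{C^w(\hat u)-C(u)-\sum_j\dot C_j(u)(\hat u_j-u_j)-\Lambda^w(u)\Big\}^2\lesssim\lambda\sqrt{N\lambda}+(N\lambda L)^2 .
\]
Under $\mathcal H_0$, this also holds, for the same $(u,\hat u)$, when $C^w$ and $\Lambda^w$ are computed from the $\one-U_t$.
\end{enumerate}
\end{lemma}

Theorem \ref{stute} is the case $w_t=1$. The improvement for independent observations is noted in Step 1.

\emph{Step 1: consequences of mixing.} Choose an integer $q\lesssim\log T$ with $\beta_q\le T^{-20}$. By induction from the definition of $\beta_q$, the joint law of $n$ successive groups of observations, at distance at least $q$ from one another, is within $n\beta_q$ of the product of their laws.

Split time into the $q$ residue classes modulo $q$. In each class, compare with independent observations and apply Bernstein's inequality, using $w_t^2\le Lw_t$. Add the bounds over the classes by Cauchy--Schwarz. For any fixed family of at most $e^{KkL}$ functions with $|f|\le1$, this gives, with probability at least $1-KT^{-10}$,
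\begin{equation}\label{bern}
\Big|\int f\,d(H-C)\Big|\lesssim\Big(k\lambda\int f^2dC\Big)^{1/2}+k\lambda\qquad\text{for all }f\text{ in the family}.
\end{equation}
The three factors $L$ in $\lambda$ come from the union bound, from $q$ and from the weights. For independent unweighted observations only the first is present, and Steps 2 and 3 hold with $\lambda=L/T$.

Applying \eqref{bern} with $k=1$ to intervals with endpoints in $T^{-1}\mathbb Z$, and rounding, gives
\begin{equation}\label{interval}
|H_j(I)-|I||\lesssim\sqrt{\lambda|I|}+\lambda\qquad\text{for all }j\text{ and all intervals }I\subset[0,1].
\end{equation}
Let $\Omega$ be the event that \eqref{interval} holds for both the weighted and the original sample. Then $\PP(\Omega^c)\lesssim T^{-10}$. The bound \eqref{interval} is unchanged by reflection, so the proof below applies equally to the $\one-U_t$.

I also use a leave-two-out identity, of the kind used in stability arguments \citep{BE}. Call $\{i:|i-t|<q\}$ the window at $t$. If $|s-t|\ge q$, then $U_s$, $U_t$ and the data outside both windows are within $K\beta_q$ of being independent. The same holds for a single window. Let $V_s$ be a function of $U_s$ and of the data outside the window at $s$, which integrates to zero in $U_s$ under $C$. Let $V_s'$ be another such function that does not use the window at $t$ either. Define $V_t,V_t'$ symmetrically, and suppose all four are $O(T^2)$. Each of $V_sV_t'$, $V_s'V_t$ and $V_s'V_t'$ has mean $O(T^4\beta_q)$. Hence
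\begin{equation}\label{two}
\E V_sV_t=\E(V_s-V_s')(V_t-V_t')+O(T^{-10}).
\end{equation}

\emph{Step 2: expansion.} In a), take $\hat u=u$ and let $J$ be a set of $k$ coordinates outside which $u_j=1$. In b), let $J$ contain all $k=N$ coordinates. Let $d$ be as in Corollary \ref{cop} and write $g_j=\dot C_j(u)$. On $\Omega$, we have $|\hat u_j-u_j|\lesssim d_j$.

Let $Q_j(y)=\inf\{z\in[0,1]:H_j(z)\ge y\}$, with $\inf\emptyset=1$. Put $x_j^\pm=Q_j(\hat u_j\pm2L/T)$ for $j\in J$, and $x_j^\pm=1$ otherwise. The jumps of $H_j$ are at most $L/T$, so
\[
H(x^-)\le C^w(\hat u)\le H(x^+),\qquad H_j(x_j^\pm)=\hat u_j+O(\lambda).
\]
Let $x$ be either $x^-$ or $x^+$. Apply \eqref{interval} to the shorter of $[0,x_j]$ and $(x_j,1]$. This gives $|x_j-u_j|\lesssim d_j+\{\lambda|x_j-u_j|\}^{1/2}$, and hence $|x_j-u_j|\lesssim d_j$. Define
\[
\varphi(z,y)=\I(z\le y)-C(y)-\sum_jg_j\{\I(z_j\le y_j)-y_j\},\qquad f(z,y)=\varphi(z,y)-\varphi(z,u),
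\]
and $\rho=T^{-1}\sum_tw_tf(U_t,x)$. Then, exactly,
\[
H(x)=C(x)+\sum_jg_j\{H_j(x_j)-x_j\}+\Lambda^w(u)+\rho .
\]
By \eqref{second}, with $\lambda$ replaced by a constant multiple, on $\Omega$ we obtain
\begin{equation}\label{expand}
H(x)=C(u)+\sum_jg_j(\hat u_j-u_j)+\Lambda^w(u)+\rho+O\Big\{k\lambda\log\Big(e+\frac1{k\lambda}\Big)\Big\}.
\end{equation}
The last term is both $O\{(k\lambda)^{3/4}\}$ and $O(k\lambda L)$. It remains to bound $\rho$.

\emph{Step 3: proof of a).} Apply \eqref{bern} to the indicators of orthants with corner in $W_k\cap T^{-1}\mathbb Z^N$, and to their pairwise differences. There are at most $e^{KkL}$ such functions. Rounding $x$ and $u$ up or down to this grid changes $C$ by at most $k/T$ and keeps the points in $[u-Kd,u+Kd]$. By \eqref{band}, the difference of the rounded indicators has second moment $O(\sqrt{k\lambda})$. Monotonicity of $H$ then gives
\[
|(H-C)(x)-(H-C)(u)|\lesssim(k\lambda)^{3/4}.
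\]
By \eqref{interval}, the marginal part of $\rho$ is at most a constant times
\[
\sum_{j\in J}g_j(\lambda^{3/4}v_j^{1/4}+\lambda)\le\lambda^{3/4}\sum_{j\in J}(v_jg_j^2)^{1/4}+k\lambda\lesssim(k\lambda)^{3/4},
\]
where I used $g_j\le1$, H\"older's inequality and \eqref{grad}. This bounds the error of linearization.

Similarly, $|H-C|\lesssim\sqrt{k\lambda}$ on $W_k$, and $\sum_jg_jd_j\lesssim\sqrt{k\lambda}$. These bound $\Lambda^w$, and hence $C^w-C$. Only the margins of $C$ indexed by $J$ have been used.

\emph{Step 4: proof of b).} Always $|f|\lesssim N\le T$, so $\Omega^c$ and the mixing errors contribute negligibly to second moments. If $u=U_{t_0}$, discard from $\rho$ the terms in the window at $t_0$. Their total is $O(qLN/T)=O(N\lambda)$.

For the remaining indices, define $x^s$ as $x$ was defined, after deleting the window at $s$ from the sums that give $H_j$ and $\hat u_j$. Keep the normalizations unchanged. Define $x^{st}$ by deleting both windows. A deletion changes $H_j$ and $\hat u_j$ by $O(qL/T)=O(\lambda)$. Hence $x_j$, $x_j^s$, $x_j^t$ and $x_j^{st}$ all lie between $Q_j(\hat u_j-K\lambda)$ and $Q_j(\hat u_j+K\lambda)$. The open interval between these points has $H_j$-mass $O(\lambda)$. By \eqref{interval}, its length is $O(\lambda)$ on $\Omega$.

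Put $V_s=f(U_s,x^s)$, $V_s'=f(U_s,x^{st})$ and $A_s=f(U_s,x)-V_s$. On $\Omega$, both $|A_s|$ and $|V_s-V_s'|$ are at most
\[
m_s=2\,\#\{j:|U_{sj}-x_j^{st}|\le K\lambda\}+KN\lambda .
\]
If $|s-t|\ge q$, near independence and the uniform margins give $\E m_sm_t\lesssim(N\lambda)^2$. With \eqref{two}, it follows that
\[
|\E A_sA_t|+|\E V_sV_t|\lesssim(N\lambda)^2 .
\]

For pairs with $|s-t|<q$, note that on $\Omega$ both $|A_s|$ and $|V_s|$ are $O\{\zeta(U_s)+\int\zeta\,dC\}$, where
\[
\zeta(z)=\I(z\le u+Kd)-\I(z\le u-Kd)+\sum_jg_j\I(|z_j-u_j|\le Kd_j).
\]
For $i\ne j$, the $C$-probability that $|z_i-u_i|\le Kd_i$ and $|z_j-u_j|\le Kd_j$ is a rectangle increment of a bivariate margin. Affine terms cancel in such an increment, so it is $O(\lambda L)$ by \eqref{second}. Together with \eqref{grad} and \eqref{band}, this gives, for every $u$,
\[
\int\zeta^2dC\lesssim\sqrt{N\lambda}+N^2\lambda L .
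\]
Since $U_s$ is nearly independent of $u$, the same bound holds for $\E A_s^2+\E V_s^2$. The close pairs have total weight $T^{-2}\sum w_sw_t\lesssim qL/T\lesssim\lambda/L$. Therefore $\E\rho^2\lesssim(N\lambda)^2+\lambda\sqrt{N\lambda}$, and \eqref{expand} completes the proof.\qed

\subsection{Proof of Proposition \ref{sharp}}

Put $n=N-1$ and $p=1/(4n)$. Choose a smooth $\chi:[0,1]\to[0,1]$ equal to zero on $[0,1-2/n]$ and to one on $[1-2p,1]$, with $\int\chi=1/n$ and $|\chi'|\lesssim n$. Draw an index uniformly from $\{2,\dots,N\}$. Given the index, let the coordinates be independent. The first is uniform, the chosen one has density $n\chi$, and the others have density $n(1-\chi)/(n-1)$.

The margins are uniform, and $|\partial_j^2C|\le2|\chi'(u_j)|\lesssim1/v_j$. The mixed second derivatives are at most the bivariate densities, which are bounded. At most one of the coordinates $2,\dots,N$ exceeds $1-2p$.

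With probability at least $1-ne^{-cT/N}\to1$, in every column $j\ge2$ the inequality $\hat U_{tj}>1-p$ implies $U_{tj}>1-2p$. Work on this event. For $S\subset\{2,\dots,N\}$, let $u^S$ have first coordinate $1/2$, coordinates $1-p$ on $S$, and ones elsewhere. Put $a_t=\I(U_{t1}\le1/2)$ and $b_{tj}=\I(U_{tj}>1-p)$, and let $\hat a_t,\hat b_{tj}$ be their rank versions.

The exceedances are mutually exclusive, $\dot C_1(u^S)=1-|S|p$, and $\dot C_j(u^S)=1/2$ for $j\in S$. Hence $\sqrt T\{R_T(u^S)-R_T(u^\emptyset)\}=\sum_{j\in S}Z_j$, where
\begin{align*}
Z_j&=\sum_t(a_tb_{tj}-\hat a_t\hat b_{tj})-p\sum_t(a_t-\tfrac12)-\tfrac12\sum_t(b_{tj}-p)\\
&=\sum_t(a_t-\tfrac12)(b_{tj}-\hat b_{tj})-\sum_t(\hat a_t-a_t)(\hat b_{tj}-p)+O(1).
\end{align*}
Columns $1$ and $j$ are independent. Given column $j$, the first sum has $|\sum_t(b_{tj}-\hat b_{tj})|$ independent terms $\pm1/2$. By the central limit theorem, applied twice, this sum divided by $(Tp)^{1/4}$ converges in law to $|G_1|^{1/2}G_2/2$, with $G_1,G_2$ independent standard normal.

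Given column $1$, the second sum is, up to sign and $O(1)$, a centered hypergeometric count on $|\sum_t(\hat a_t-a_t)|$ draws. Its second moment is $O(p\sqrt T+1)=o(\sqrt{Tp})$. Thus, for some $c>0$, eventually $\PP\{|Z_j|<c(Tp)^{1/4}\}\le1/10$.

By Markov's inequality, with probability at least $4/5$, at least half of the $|Z_j|$ reach $c(Tp)^{1/4}$. At least $n/4$ of these share a sign, and I take them as $S$. One of $|R_T(u^S)|$ and $|R_T(u^\emptyset)|$ is then at least $cn(Tp)^{1/4}/(8\sqrt T)$. This proves i).

For ii), choose $p'\in[p/2,p]$ with $Tp'\in\mathbb Z+1/2$, and let $u_T=(1,1-p',\dots,1-p')$. On the same event, $\sqrt TR_T(u_T)=n(Tp'-r)$, where the integer $r$ is the number of normalized ranks above $1-p'$ in a column.\qed

\subsection{Proof of Theorem \ref{boot}}

I drop the subscript $T$ from $\eps,\tau,\sigma$. Since $\eps^2\ge2N(\log T)^5/\sqrt T$, eventually $N\le\sqrt T$, $L\le2\log T$ and $q\le l\le T/2$. Write $\|\cdot\|$ for the norm of $L^2(dC)$, $\psi_t=\psi(U_t,\cdot)$, and $\gamma(u)=1+\sum_j\dot C_j(u)$.

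By \eqref{grad}, $\sum_j(v_j+1/N)\dot C_j^2\lesssim1$. Cauchy--Schwarz then gives $\gamma^2\lesssim\sum_j(v_j+1/N)^{-1}$. The margins of $C$ are uniform, so
\begin{equation}\label{B}
\|\psi_t\|\le B:=\|\gamma\|\lesssim\sqrt{N\log N}.
\end{equation}

The bootstrap multiplicity $w_t$ is a sum of independent indicators with total mean at most $3$. Hence $\PP(\max_tw_t>L)\le T(3e/L)^L\to0$. The multiplicities are independent of the data. In Step 1, I condition on values that are at most $L$.

\emph{Step 1: reduction to a norm.} Let $\Psi=T^{-1/2}\sum_tc_t\psi_t$, with $c_t=1$ for $S_T$ and $c_t=w_t-1$ for $S_T^*$. I claim that $\sqrt{TS_T}$, respectively $\sqrt{TS_T^*}$, equals $\|\Psi\|+O_P(\eps)$.

Apply Lemma \ref{weighted} b) to each sample and its reflection, and subtract. The terms $C(u)+\sum_j\dot C_j(u)(\hat u_j-u_j)$ cancel. Moreover,
\[
T\{\lambda\sqrt{N\lambda}+(N\lambda L)^2\}=L^{9/2}\sqrt{N/T}+N^2L^8/T\lesssim\eps^2 .
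\]
So the statistic equals $\{T^{-1}\sum_t\Psi(U_t)^2\}^{1/2}+O_P(\eps)$.

Let $\Psi^s$ and $\Psi^{st}$ omit one and two windows. Each omission changes $\Psi(u)$ by $O\{L^2\gamma(u)/\sqrt T\}$. By \eqref{B}, replacing $\Psi(U_t)$ by $\Psi^t(U_t)$ costs another $O_P(\eps)$. By Lemma \ref{weighted} a) and $\gamma\le N+1$, all these functions are uniformly $O(\sqrt{NL^3})$ outside an event of probability $O(T^{-10})$. They are always $O(T)$.

Put $V_s=\Psi^s(U_s)^2-\|\Psi^s\|^2$, and define $V_s'$ using $\Psi^{st}$. Then
\[
\E V_s^2\lesssim N^2L^6,\qquad \E(V_s-V_s')^2\lesssim NL^3\cdot L^4B^2/T\lesssim N^2L^8/T .
\]
Use the first bound for $|s-t|<q$, and the second with \eqref{two} otherwise. This gives $\E(T^{-1}\sum_tV_t)^2\lesssim N^2L^8/T\lesssim\eps^4$. The claim follows from $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ and $\|\Psi^t-\Psi\|\lesssim\eps$.

\emph{Step 2: blocks.} The lag-$n$ covariance operator of $\psi_t$ has nuclear norm at most $2B^2\beta_n$ for $n\ge1$. Therefore, for deterministic $c_t$,
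\begin{equation}\label{cov}
\E\Big\|\sum_tc_t\psi_t\Big\|^2\lesssim B^2\sum_tc_t^2,
\end{equation}
and in particular $\tau\lesssim B$. Let $Y_s=T^{-1/2}\sum_{t=s}^{s+l-1}\psi_t$. Summing lag covariances shows that $(T/l)\E Y_s\otimes Y_s$ is within $KB^2/l$ of $\Gamma_T$ in nuclear norm. Put $M'=\lfloor T/(l+q)\rfloor$. Both $Ml/T$ and $M'l/T$ equal $1+O(q/l+l/T)$. So $M\,\E Y_s\otimes Y_s$ and $M'\,\E Y_s\otimes Y_s$ are within $K\eps^2$ of $\Gamma_T$ in nuclear norm.

The bounded differences inequality, applied in each residue class, gives $\|Y_s\|\lesssim qB\sqrt{lL/T}\lesssim\eps$ outside an event of probability $O(T^{-10})$. Always $\|Y_s\|\lesssim T$. Hence
\begin{equation}\label{mom}
M\,\E\|Y_s\|^{2+i}\lesssim\eps^i(\tau+\eps)^2,\qquad i=1,2 .
\end{equation}

For the original sum, keep $M'$ blocks of length $l$ separated by gaps of length $q$. By \eqref{cov}, the omitted terms contribute $O_P(\eps)$. The retained blocks are within $T\beta_q$ of being independent.

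For the bootstrap sum, truncating the last block contributes $O_P(\eps)$. Let $\bar Y$ be the average of the $T-l+1$ blocks. Then $M\bar Y-T^{-1/2}\sum_t\psi_t=T^{-1/2}\sum_tc_t\psi_t$, where $c_t=O(l/T)$ except at $2l$ indices, at which $c_t=O(1)$. By \eqref{cov}, this is $O_P(\eps)$. Up to $O_P(\eps)$, the bootstrap $\Psi$ is thus a sum of $M$ conditionally independent centered blocks, with total covariance
\[
\hat\Gamma=\frac M{T-l+1}\sum_sY_s\otimes Y_s-M\bar Y\otimes\bar Y .
\]
The last term has nuclear norm $O_P(B^2/M)=O_P(\eps^2)$. Blocks starting at least $l+q$ apart are within $\beta_q$ of independence. By \eqref{mom}, the first term therefore has variance $O\{\eps^2(\tau+\eps)^2\}$, both in Hilbert--Schmidt norm and for its trace. Consequently,
\begin{equation}\label{gammahat}
|\mathrm{tr}(\hat\Gamma-\Gamma_T)|+\|\hat\Gamma-\Gamma_T\|_{\rm op}=O_P\{\eps(\tau+\eps)\}.
\end{equation}
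By \eqref{mom}, the conditional third moments of the centered blocks sum to $O_P\{\eps(\tau+\eps)^2\}$.

\emph{Step 3: Gaussian comparison.} Let $Z$ be centered Gaussian with covariance $\Gamma_T$, and let $G$ be the distribution function of $\|Z\|$. Fix a smooth nonincreasing $\vartheta$, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $x\ge\eta>0$, the function $z\mapsto\vartheta\{(\|z\|-x)/\eta\}$ has third derivative $O(\eta^{-3})$. Its Hessian has the form $a_1I+a_2\,z\otimes z/\|z\|^2$ with $|a_1|+|a_2|\lesssim\eta^{-2}$. A difference of covariances thus enters only through its trace and its operator norm.

Following Lindeberg, replace the blocks one at a time by independent, identically distributed Gaussian vectors whose sum has the law of $Z$. Their third moments sum to $O(\tau^3/\sqrt M)=O(\eps\tau^2)$. By Step 2, the expectation of the test function changes by at most a multiple of
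\[
\eps(\tau+\eps)/\eta^2+\eps(\tau+\eps)^2/\eta^3,
\]
uniformly in $x$. For the bootstrap, the multiple is $O_P(1)$. Suppose now that
\begin{equation}\label{eta}
\eps/\eta\to0,\qquad \eps(\tau+\eps)^2/\eta^3\to0 .
\end{equation}
Then both terms vanish, since the first is the geometric mean of the quantities in \eqref{eta}. Using Step 1, and monotonicity for small $x$, we get uniformly in $x$
\begin{equation}\label{sand}
G(x-3\eta)-o(1)\le\PP(\sqrt{TS_T}\le x)\le G(x+3\eta)+o(1).
\end{equation}
The same holds for $\PP^*(\sqrt{TS_T^*}\le x)$, with $o_P(1)$.

For i), take $\eta=\eta_0(1+\tau)$ with an arbitrary fixed $\eta_0>0$.

For ii), take $\eta=\eta_0\sigma^2/\tau$ with fixed $\eta_0\in(0,1)$. Since $\sigma\le\tau$, the hypothesis implies \eqref{eta}. The variable $\|Z\|^2$ is $\sigma^2\chi_1^2$ plus an independent term, so it falls in an interval of length $\delta$ with probability at most $K\sqrt\delta/\sigma$. Use this for $x\le A\tau$, and Markov's inequality for $x>A\tau$, where $A>3$. Then
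\[
\sup_x\{G(x+3\eta)-G(x-3\eta)\}\le K\sqrt{A\eta_0}+(A-3)^{-2}.
\]
The right side can be made arbitrarily small. By \eqref{sand}, both distribution functions are therefore uniformly within $o_P(1)$ of $G$. As $G$ is continuous, $\hat P$ is asymptotically uniform.\qed

\subsection{Proof of Proposition \ref{power}}

Put $\Delta=C-\bar C$ and $D^2=\int\Delta^2dC\le1$. The hypothesis, with $K\ge1$, implies $N\lambda\le1$. As before, $\max_tw_t\le L$ with probability tending to one. Lemma \ref{weighted} a), applied to both samples and their reflections, shows that $S_T^*\lesssim N\lambda$ with probability tending to one.

The same lemma and \eqref{band} give $|(C_T-\bar C_T)(\hat U_t)-\Delta(U_t)|\lesssim\sqrt{N\lambda}$ for all $t$. By \eqref{bern}, $T^{-1}\sum_t\Delta(U_t)^2\ge D^2-K(D\sqrt\lambda+\lambda)$. If $D^2/(N\lambda)$ exceeds a large enough constant, then $\PP(S_T^*<D^2/4\le S_T)\to1$. Hence $\E\hat P\to0$.\qed

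\subsection{Proof of Proposition \ref{examples}}

Let $p$ be the joint density of $X$ and any latent variable. Let $f$ be the density of $X_j$ and $x$ its $u_j$-quantile. Let $I(x)$ be the integral of $|\partial_jp|$ over all variables other than $x_j=x$. Then $\dot C_j=a(x)/f(x)$, where $0\le a\le f$ and $|a'|,|f'|\le I$. So $|\partial_j^2C|\le2I(x)/f(x)^2$.

In the bounded-noise model, the logistic density $f_0$ has a 1-Lipschitz logarithm. Hence $f(x)$ and $v_j$ are comparable to $f_0(x)$, and $I(x)\lesssim f_0(x)$.

In the other cases, write $X=\sqrt WY$ with $Y\sim\mathcal N(0,\Sigma)$, so that $\partial_j\log p=-(\Sigma^{-1}X)_j/W$. Given $W$ and $X_j=x$, the variable $(\Sigma^{-1}X)_j$ is normal with mean $x$ and variance $W\{(\Sigma^{-1})_{jj}-1\}$. Thus $I/f\lesssim|x|\mu+\sqrt\mu$, where $\mu=\E(1/W\mid X_j=x)$. In the Gaussian case, $\mu=1$ and $v_j\lesssim f(x)/(1+|x|)$. With $\nu$ degrees of freedom, $\mu=(\nu+1)/(\nu+x^2)$ and $v_j\lesssim(1+|x|)f(x)$. In every case, $v_jI/f^2$ is bounded.\qed

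\subsection{Proof of Proposition \ref{level}}

Let $F$ be the distribution function of $X$, and let $x$ be the vector of marginal quantiles at $u$.

\emph{i)} Differentiating along $\one$ gives $\sum_j\partial_jF(x)=\E f_0\{\min_j(x_j-\xi_j)\}$. On the support of $X$, the coordinates differ by at most two, so this is $O\{f(x_i)\}$ for every $i$. Hence $\sum_j\dot C_j\lesssim1$ on the support of $C$, and $\tau\lesssim1$.

If $G$ is the distribution function of $\xi_j$, then
\[
\E\{\psi(U,u)\mid Z=z\}=\prod_jG(x_j-z)-\prod_jG(x_j+z)+r(z,x),
\]
where $r$ is $K$-Lipschitz in $z$. Fix a small $\eta>0$ and let $A=\{u:\min_jx_j\in[4,4+\eta]\}$. Its $C$-probability has a positive limit as $N\to\infty$.

On $A$, the second product is one for $z\ge0$, and the first is one for $z\le3$. For $z\ge3+2\eta$, the first product tends to zero in $C$-probability on $A$. Indeed, the number of coordinates below $4+3\eta/2$ diverges, and each gives a factor at most $G(1-\eta/2)<1$. For $\eta$ small and $N$ large, the average over $A$ of the conditional mean therefore differs by at least $1/2$ between $z\in[3-\eta,3]$ and $z\in[3+2\eta,3+3\eta]$. The variance of $\int_A\psi(U,u)\,dC(u)$, and hence $\sigma^2$, is bounded away from zero. Theorem \ref{boot} ii) applies.

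\emph{ii)} Here $(\Sigma^{-1})_{jj}\le1/c$, so \textbf{A\ref{A1}} holds. Let $p$ be the density of $X$ and put $\phi=\partial_1\partial_2\partial_3p/p$. This is an odd cubic polynomial in the first three entries of $\Sigma^{-1}X$, and $\E\phi(X)^2\lesssim1$. Also $\E\{\phi(X)\mid X_j\}=0$ for every $j$. It follows that $\E\phi(X)\psi(U,u)=2\partial_1\partial_2\partial_3F(x)$.

Integrate over $dC(u)$, use $\E F(X+y)=F(y/\sqrt2)$, and apply Cauchy--Schwarz. This gives $\partial_1\partial_2\partial_3F(0)\lesssim\sigma$. Now write $X=\sqrt c\,(Z\one+\xi+Y)$, where $Z$ and $\xi$ are standard normal, $Y$ is centered Gaussian with variances at most $1/c$, and the three are independent. Then
\[
\partial_1\partial_2\partial_3F(0)=(2\pi c)^{-3/2}\,\E\Big[\prod_{j\le3}e^{-(Z+Y_j)^2/2}\prod_{j>3}\I(Z+\xi_j+Y_j\le0)\Big].
\]
Choose $a=K\sqrt{\log N}$ so that $\max_j(|\xi_j|+|Y_j|)\le a$ with probability at least $1/2$. Restricting to this event and to $Z\in[-a-1,-a]$ yields $\sigma\ge N^{-K}$. Since $\tau\lesssim\sqrt{N\log N}$ by \eqref{B}, we obtain $\eps\tau^5/\sigma^6\le N^KT^{-1/4}(\log T)^{5/2}$. This and $\eps$ tend to zero when $N\le T^\gamma$ and $\gamma$ is small enough.\qed

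\end{document}
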